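\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\bag}[1]{\Lbag #1 \Rbag}
\newcommand{\proj}[2]{{#1}_{|#2}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\then}{\mathbin{.}}
\newcommand{\bisim}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\sync}{\mathsf{sync}}
\newcommand{\atag}{\mathsf{tag}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\Buf}{\mathrm{Buf}}
\DeclareMathOperator*{\bigplus}{\mbox{\Large$+$}}

\title{A Short Correctness Proof for Cleaving Monolithic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A cleave splits a monolithic process with data into two components, each of which keeps only some of the parameters.
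  Laveaux and Willemse showed that the components, synchronised by means of fresh action labels, are strongly bisimilar to the process from which they came.
  Their proof combines bisimulation up to bisimilarity, a congruence theorem, three lemmas and a case analysis for each direction of the bisimulation.
  We give a proof of about one page that uses only the definitions.
  It reduces the theorem to one equality of sets per summand, and each equality can be read off from the requirements on a cleave.
  A few more lines show that the components of a cleave may be restricted by a state invariant that holds initially.
\end{abstract}

\section{Introduction}

Specifications in the process algebra mCRL2~\cite{GM14} are usually analysed after they have been turned into a single recursive equation, called a linear process equation.
This monolithic form is convenient for tools, but it has no parallel components that could be explored and minimised one at a time.

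The \emph{cleave} of Laveaux and Willemse~\cite{LW20} creates such components by distributing the parameters of the equation over two processes.
A summand that concerns only one of them can be executed by that process alone.
For the other summands, both processes guess the parameters that they lack and compare data in a synchronisation.
The main theorem of~\cite{LW20} states that, under four requirements and with fresh auxiliary action labels, the resulting system is strongly bisimilar to the monolithic process.

The proof in~\cite[Appendix~A]{LW20} relates states whose arguments agree syntactically.
The requirements only ensure that the arguments agree in value after a transition.
To bridge this gap the proof uses bisimulation up to bisimilarity~\cite{Mil89}, a lemma on data-equivalent arguments, and the congruence of bisimilarity for all operators involved.
Two further lemmas carry transitions into and out of the synchronisation context, and each direction of the bisimulation has three cases, two of them symmetric.

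In this paper we prove the same theorem without any of these auxiliary results.
We compare states by the values of their arguments, so the gap does not arise.
Furthermore, instead of matching transitions in two directions, we determine once what the context lets through.
Everything that passes belongs to a single summand $r$.
It remains to compare the set $M_r$ of outcomes of $r$ in the monolithic process with the corresponding set $N_r$ for the components.
For an independent summand the two sets have the same description.
For a shared summand, two of the four requirements give the two inclusions.

\paragraph{Related Work.}
The construction, the two theorems proved below and the idea of relating a state to its two projections are due to Laveaux and Willemse~\cite{LW20}.
They develop the technique further in~\cite{LW21,LW23}; see also the thesis~\cite{Lav22}.
Our comparison is with the proof in~\cite{LW20}, which is the only complete proof that we have examined, and we know of no shorter earlier one.
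A process with multi-actions can also be split along its action labels~\cite{JCP12}, but that is a different construction.

The ingredients of our argument are familiar.
Reading a context as a list of permitted combinations of local moves is the idea behind synchronisation vectors~\cite{Arn94}.
Computing a parallel composition summand by summand is standard in linearisation~\cite{GPU01}.
Obtaining a bisimulation by mapping two systems into a common set is standard in coalgebra~\cite{Rut00}.
Our contribution is the short proof that results from combining them, and it invokes no theorem from these works.

\paragraph{Outline.}
Section~\ref{sec:preliminaries} fixes the notation and the semantics.
Section~\ref{sec:decomposition} recalls the cleave and ends with the complete proof of its correctness.
Section~\ref{sec:invariants} treats state invariants, and Section~\ref{sec:conclusion} concludes.
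Appendix~\ref{app:conventions}, on which the proofs do not depend, compares our definitions with the wording of~\cite{LW20}.

\section{Preliminaries}\label{sec:preliminaries}

We work in the setting of~\cite{LW20}.
Data expressions are sorted, and a closed expression $t$ has a value $\val{t}$.
By a \emph{value} of a sort we always mean the value of some closed expression of that sort; no others play a role in the semantics.
As in~\cite{LW20}, data satisfies \emph{substitutivity}: the value of a closed instance of an expression depends only on the values of the closed expressions substituted for its variables.
For a vector $x$ of variables, sorts, expressions or values, $\proj{x}{U}$ is the subvector of entries whose index lies in $U$.
Multi-sets are written $\bag{\ldots}$, and $+$ adds multiplicities.

\subsection{Labelled Transition Systems}

A \emph{multi-action} is given by $\alpha ::= \tau \mid a(t) \mid \alpha|\alpha$, with $a$ an action label and $t$ a data expression, which is omitted when it carries no information.
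A closed multi-action denotes a multi-set:
\[
  \val{\tau} = \bag{}, \qquad
  \val{a(t)} = \bag{a(\val{t})}, \qquad
  \val{\alpha|\beta} = \val{\alpha} + \val{\beta}.
\]
Transitions $s \step{\omega} s'$ are labelled with such multi-sets.
Erasing the data from $\alpha$ or $\omega$ leaves a multi-set of action labels, written $\underline{\alpha}$ or $\underline{\omega}$.

\begin{definition}
  A relation $R$ between states is a \emph{strong bisimulation} iff, for every related pair, each transition of either state is matched by a transition of the other with the same label and with $R$-related targets.
  We write $s \bisim t$ iff some strong bisimulation relates $s$ and $t$.
\end{definition}

\subsection{Linear Process Equations}

\begin{definition}
  A \emph{linear process equation} (LPE) has the form
  \[
    P(d : D) = \bigplus_{r \in I} \sum_{e_r : E_r} c_r \rightarrow \alpha_r \then P(g_r),
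  \]
  where $I$ is finite and $d$ is a vector of parameters.
  The condition $c_r$, the multi-action $\alpha_r$ and the vector of updates $g_r$ of \emph{summand} $r$ have their free variables among $d$ and $e_r$.
  The states are the terms $P(\iota)$ with $\iota : D$ closed.
  Their transitions are
  \[
    P(\iota) \step{\val{\sigma(\alpha_r)}} P(\sigma(g_r)),
  \]
  for all $r \in I$ and all substitutions $\sigma$ that send $d$ to $\iota$ and $e_r$ to a closed expression, such that $\val{\sigma(c_r)}$ is true.
\end{definition}

The sum variable $e_r$ may itself be a vector.
By substitutivity, an expression or multi-action $t$ over $d$ and $e_r$ defines a function on values.
We write $t(x,l)$ for $\val{\sigma(t)}$, where $\sigma$ sends $d$ and $e_r$ to any closed expressions with values $x$ and $l$.

\subsection{Operators on Linear Process Equations}

LPEs are combined by parallel composition ($\parallel$), communication ($\Gamma_C$), hiding ($\tau_H$) and allowing ($\nabla_A$).
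Here $H$ is a set of action labels and $A$ is a set of multi-sets of action labels.
We only need sets $C$ of communications $a|b \rightarrow c$ in which all labels are distinct.
The multi-set $\gamma_C(\omega)$ arises from $\omega$ by replacing, for as long as possible, two elements $a(k)$ and $b(k)$ with the same value $k$ by $c(k)$, where $a|b \rightarrow c$ is in $C$.
The multi-set $\theta_H(\omega)$ arises by deleting all elements whose label is in $H$.

\begin{definition}\label{def:rules}
  The transitions of composite terms are those derivable by the following rules.
  \begin{gather*}
    \frac{s \step{\omega} s'}{s \parallel t \step{\omega} s' \parallel t} \qquad
    \frac{t \step{\omega} t'}{s \parallel t \step{\omega} s \parallel t'} \qquad
    \frac{s \step{\omega} s' \quad t \step{\omega'} t'}{s \parallel t \step{\omega + \omega'} s' \parallel t'} \\[1ex]
    \frac{s \step{\omega} s'}{\Gamma_C(s) \step{\gamma_C(\omega)} \Gamma_C(s')} \qquad
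    \frac{s \step{\omega} s'}{\tau_H(s) \step{\theta_H(\omega)} \tau_H(s')} \qquad
    \frac{s \step{\omega} s' \quad \underline{\omega} \in A}{\nabla_A(s) \step{\omega} \nabla_A(s')}
  \end{gather*}
\end{definition}

\section{Decomposition}\label{sec:decomposition}

Fix an LPE $P$ as above and two sets $V$ and $W$ of parameter indices, which may overlap.
We recall how the components and their composition are built~\cite[Definitions~11 and~12]{LW20}, and then turn to correctness.

\subsection{Separation Tuples}

The component for $U \in \{V,W\}$ takes part in the summands in a set $J_U$, and executes those in a subset $K_U$ on its own.

\begin{definition}\label{def:component}
  A \emph{separation tuple} for $U$ consists of sets $K_U \subseteq J_U \subseteq I$ and, for each $r \in J_U \setminus K_U$, a condition $c^U_r$, a multi-action $\alpha^U_r$ and a vector of expressions $h^U_r$, all over $d$ and $e_r$.
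  For $r \in K_U$, the free variables of $c_r$, $\alpha_r$ and $\proj{g_r}{U}$ must be among $\proj{d}{U}$ and $e_r$.
  With $U^c$ the complement of $U$, the induced \emph{component} is
  \begin{align*}
    P_U(\proj{d}{U} : \proj{D}{U})
      &= \bigplus_{r \in J_U \setminus K_U} \; \sum_{e_r : E_r,\; \proj{d}{U^c} : \proj{D}{U^c}}
         c^U_r \rightarrow \alpha^U_r | \sync^r_U(h^U_r) \then P_U(\proj{g_r}{U}) \\
      &+ \bigplus_{r \in K_U} \; \sum_{e_r : E_r} c_r \rightarrow \alpha_r | \atag \then P_U(\proj{g_r}{U}).
  \end{align*}
\end{definition}

\begin{definition}\label{def:composition}
  Given separation tuples for $V$ and $W$, and closed expressions $v : \proj{D}{V}$ and $w : \proj{D}{W}$, the \emph{composition} is
  \[
    Q(v,w) = \tau_{\{\atag\}}(\nabla_A(\tau_H(\Gamma_C(P_V(v) \parallel P_W(w))))),
  \]
  where
  \begin{gather*}
    C = \{\sync^r_V | \sync^r_W \rightarrow \sync^r : r \in I\}, \qquad
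    H = \{\sync^r : r \in I\}, \\
    A = \{\underline{\alpha_r} : r \in I\} \cup \{\underline{\alpha_r} + \bag{\atag} : r \in K_V \cup K_W\}.
  \end{gather*}
  The auxiliary labels $\atag$, $\sync^r$, $\sync^r_V$ and $\sync^r_W$ are \emph{fresh}: they are pairwise distinct and occur in none of the multi-actions $\alpha_j$, $\alpha^V_j$ and $\alpha^W_j$.
\end{definition}

Freshness is also assumed in~\cite{LW20}, but is only partly spelled out there.
Appendix~\ref{app:conventions} shows that the part spelled out does not suffice.

\begin{example}\label{ex:buffer}
  The following LPE, with summands $0$, $1$ and $2$, is a buffer with two cells.
  Each cell holds a natural number, and $0$ means that it is empty.
  \begin{align*}
    \Buf(p, q : N)
      &= \textstyle\sum_{e : N} (p = 0 \land e > 0) \rightarrow \mathsf{in}(e) \then \Buf(e, q) \\
      &+ (p > 0 \land q = 0) \rightarrow \tau \then \Buf(0, p) \\
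      &+ (q > 0) \rightarrow \mathsf{out}(q) \then \Buf(p, 0)
  \end{align*}
  Give $p$ to $V$ and $q$ to $W$, take $K_V = \{0\}$ and $K_W = \{2\}$, and divide the condition of summand $1$ between the components.
  Omitting unused sums and $\tau$, we obtain
  \begin{align*}
    \Buf_V(p : N)
      &= \textstyle\sum_{e : N} (p = 0 \land e > 0) \rightarrow \mathsf{in}(e) | \atag \then \Buf_V(e) \\
      &+ (p > 0) \rightarrow \sync^1_V(p) \then \Buf_V(0), \\
    \Buf_W(q : N)
      &= \textstyle\sum_{p : N} (q = 0) \rightarrow \sync^1_W(p) \then \Buf_W(p) \\
      &+ (q > 0) \rightarrow \mathsf{out}(q) | \atag \then \Buf_W(0).
  \end{align*}
  The second component guesses $p$, and the synchronisation checks the guess.
\end{example}

\subsection{Cleave Correctness}

The requirements below are those of~\cite[Definition~13]{LW20}, written with values in place of substitutions.

\begin{definition}\label{def:cleave}
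  The separation tuples for $V$ and $W$ form a \emph{cleave} of $P$ iff the following hold for all values $x, y, z$ of sort $D$ and $l, l'$ of sort $E_r$.
  \begin{description}
    \item[\textnormal{SYN}]
      $J_V = I \setminus K_W$ and $J_W = I \setminus K_V$.

    \item[\textnormal{IND}]
      $\proj{g_r}{W} = \proj{d}{W}$ for $r \in K_V$, and $\proj{g_r}{V} = \proj{d}{V}$ for $r \in K_W$.

    \item[\textnormal{ORG}]
      If $r \in J_V \cap J_W$ and $c_r(x,l)$, then
      \begin{gather*}
        c^V_r(x,l), \quad c^W_r(x,l), \quad h^V_r(x,l) = h^W_r(x,l), \\
        \alpha^V_r(x,l) + \alpha^W_r(x,l) = \alpha_r(x,l).
      \end{gather*}

    \item[\textnormal{COM}]
      If $r \in J_V \cap J_W$ and
      \begin{equation}\label{eq:match}
        \begin{gathered}
          \proj{y}{V} = \proj{x}{V}, \quad \proj{z}{W} = \proj{x}{W}, \\
          c^V_r(y,l), \quad c^W_r(z,l'), \quad h^V_r(y,l) = h^W_r(z,l'),
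        \end{gathered}
      \end{equation}
      then some value $l''$ satisfies
      \begin{gather*}
        c_r(x,l''), \quad \alpha^V_r(y,l) + \alpha^W_r(z,l') = \alpha_r(x,l''), \\
        \proj{g_r(y,l)}{V} = \proj{g_r(x,l'')}{V}, \quad \proj{g_r(z,l')}{W} = \proj{g_r(x,l'')}{W}.
      \end{gather*}
  \end{description}
\end{definition}

By SYN and $K_U \subseteq J_U$, the sets $K_V$, $K_W$ and $J_V \cap J_W$ partition $I$.
A summand in $K_V \cup K_W$ is \emph{independent}: it occurs in one component only, with a $\atag$.
A summand $r \in J_V \cap J_W$ is \emph{shared}: it occurs in $P_V$ with $\sync^r_V$ and in $P_W$ with $\sync^r_W$.
We can now prove that every cleave is a valid decomposition, which is Theorem~1 of~\cite{LW20}.

\begin{theorem}\label{thm:cleave}
  Let $Q$ be the composition of a cleave of $P$, with fresh auxiliary labels as in Definition~\ref{def:composition}.
  Then $P(\iota) \bisim Q(\proj{\iota}{V}, \proj{\iota}{W})$ for every closed $\iota : D$.
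\end{theorem}

\begin{proof}
  Let the \emph{view} of a state $P(\iota)$ be $(\proj{\val{\iota}}{V}, \proj{\val{\iota}}{W})$, and let that of a state $Q(v,w)$ be $(\val{v}, \val{w})$.
  Transitions preserve each of these two forms of state.
  The \emph{outcome} of a transition is the triple formed by its label and the view of its target.
  Let $R$ relate $P(\iota)$ and $Q(v,w)$ iff they have the same view.
  Then $R$ contains the pairs in the theorem, and it is a strong bisimulation provided that related states have the same set of outcomes.

  So let $P(\iota) \mathrel{R} Q(v,w)$ and put $x = \val{\iota}$.
  The outcomes of $P(\iota)$ form the union, over $r \in I$, of the sets
  \[
    M_r = \bigl\{ \bigl(\alpha_r(x,l),\; \proj{g_r(x,l)}{V},\; \proj{g_r(x,l)}{W}\bigr) : l \text{ satisfies } c_r(x,l) \bigr\}.
  \]

  \emph{The context.}
  In a transition of $P_V(v) \parallel P_W(w)$, one or both components execute a summand.
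  Its label is therefore $\omega + m$, where $\omega$ has no auxiliary labels and $m$ has one element, $\atag$ or $\sync^r_U(k)$, for each component $P_U$ that moves.
  Call the transition an \emph{$r$-step} if
  \begin{enumerate}
    \item[(a)] $m = \bag{\atag}$ and the one summand executed is $r$, so that $r$ is independent, or
    \item[(b)] $m = \bag{\sync^r_V(k), \sync^r_W(k)}$ for some $k$, so that $r$ is shared.
  \end{enumerate}
  Any other $m$ admits no communication, and contains a label $\sync^r_U$ or two tags.
  Then $\omega + m$ passes $\Gamma_C$ and $\tau_H$ unchanged and is blocked by $\nabla_A$.
  An $r$-step reaches $\nabla_A$ with label $\omega + \bag{\atag}$ in case (a) and $\omega$ in case (b).
  If $\underline{\omega} = \underline{\alpha_r}$, it is allowed, and hiding the tag gives a transition of $Q(v,w)$ with label $\omega$.

  Let $N_r$ consist of the triples $(\omega, \val{v'}, \val{w'})$ of all $r$-steps, where $P_V(v') \parallel P_W(w')$ is the target of the step.
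  It suffices to prove that $N_r = M_r$ for all $r \in I$.
  Indeed, every $r$-step then has $\underline{\omega} = \underline{\alpha_r}$, so the set of outcomes of $Q(v,w)$ is $\bigcup_r N_r = \bigcup_r M_r$.

  \smallskip
  \emph{Independent summands.}
  By symmetry let $r \in K_V$.
  In an $r$-step, $P_V$ executes summand $r$ while $P_W$ stands still.
  Since $c_r$, $\alpha_r$ and $\proj{g_r}{V}$ mention no parameter outside $V$, we have
  \[
    N_r = \bigl\{ \bigl(\alpha_r(x,l),\; \proj{g_r(x,l)}{V},\; \proj{x}{W}\bigr) : l \text{ satisfies } c_r(x,l) \bigr\}.
  \]
  This is $M_r$ by IND.

  \smallskip
  \emph{Shared summands.}
  Let $r \in J_V \cap J_W$.
  Through their sum variables, $P_V$ picks a value $l$ and extends $\proj{x}{V}$ to a vector $y$, while $P_W$ picks a value $l'$ and extends $\proj{x}{W}$ to a vector $z$.
  These choices give an $r$-step iff both conditions hold and the synchronisation values agree.
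  Hence
  \[
    N_r = \bigl\{ \bigl(\alpha^V_r(y,l) + \alpha^W_r(z,l'),\; \proj{g_r(y,l)}{V},\; \proj{g_r(z,l')}{W}\bigr) : y, z, l, l' \text{ satisfy \eqref{eq:match}} \bigr\}.
  \]
  Now COM says that $N_r \subseteq M_r$, and ORG gives $M_r \subseteq N_r$ with the witnesses $y = z = x$ and $l' = l$.
  \qed
\end{proof}

\section{State Invariants}\label{sec:invariants}

A component may guess parameter values that the monolithic process never reaches.
An invariant can be used to exclude such guesses.

\begin{definition}
  A condition $\psi$ over $d$ is a \emph{state invariant} of $P$ iff $\psi(x)$ and $c_r(x,l)$ together imply $\psi(g_r(x,l))$, for all $r \in I$ and all values $x$ and $l$.
  Given a cleave, $Q^\psi$ denotes the composition in which $c^U_r$ is replaced by $c^U_r \land \psi$, for all shared summands $r$ and both $U \in \{V,W\}$.
\end{definition}

The strengthened conditions need not satisfy ORG, so Theorem~\ref{thm:cleave} does not apply as it stands.
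Its proof does carry over, and yields Theorem~2 of~\cite{LW20}, where the hypothesis that the tuples form a cleave is left implicit.

\begin{theorem}\label{thm:invariant}
  Consider a cleave of $P$ with fresh auxiliary labels, and a state invariant $\psi$ of $P$.
  Then $P(\iota) \bisim Q^\psi(\proj{\iota}{V}, \proj{\iota}{W})$ for every closed $\iota : D$ such that $\psi(\val{\iota})$ holds.
\end{theorem}

\begin{proof}
  Repeat the proof of Theorem~\ref{thm:cleave} for $Q^\psi$, keeping in $R$ only the pairs for which $x = \val{\iota}$ satisfies $\psi$.
  The successors of $P(\iota)$ again satisfy $\psi$, so it still suffices to compare outcomes.
  The only change is that, for shared $r$, the description of $N_r$ gains the conditions $\psi(y)$ and $\psi(z)$.
  These can only make $N_r$ smaller, so $N_r \subseteq M_r$.
  They hold for the witnesses $y = z = x$, so $M_r \subseteq N_r$.
  \qed
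\end{proof}

\section{Conclusion}\label{sec:conclusion}

With fresh auxiliary labels, the correctness of a cleave comes down to the equalities $N_r = M_r$.
Each requirement has one task.
SYN sorts the summands into independent and shared ones, IND gives the equality for the former, and COM and ORG give the two inclusions for the latter.
The proof also explains why invariants are harmless: the components can reproduce every outcome by guessing the true state, so other guesses may be discarded.

\appendix

\section{Conventions in the Statement of Theorem~\ref{thm:cleave}}\label{app:conventions}

Apart from notation, our definitions differ from the wording of~\cite{LW20} in three places.

\paragraph{The allowed multi-sets.}
The braces in the set $A$ of~\cite[Definition~12]{LW20} are misprinted.
We let the tagged multi-sets range over $K_V \cup K_W$, as the explanation preceding that definition requires.

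\paragraph{Requirement COM.}
In~\cite{LW20} the substitution for $P_V$ takes the parameters in $V$ from the current state and those in $W \setminus V$ from an arbitrary vector, and symmetrically for $P_W$.
When $V \cup W$ contains all parameter indices, these substitutions give exactly the vectors $y$ and $z$ of~\eqref{eq:match}.
A parameter outside $V \cup W$ is not assigned by them.
The original requirement is then meaningful only if that parameter is absent from the expressions to which they are applied, and in that case the two formulations agree as well.

\paragraph{Freshness.}
The freshness assumption in~\cite[Definition~11]{LW20} names only the labels $\atag$, $\sync^r_V$ and $\sync^r_W$, and only the multi-actions $\alpha_j$.
We also include the labels $\sync^r$ and the multi-actions $\alpha^U_j$.
The statement is false if either addition is dropped, as the following LPEs with the single summand $0$ show.

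First, let $P(d : D) = \true \rightarrow \sync^0 \then P(d)$, with $K_V = J_V = \{0\}$ and $K_W = J_W = \emptyset$.
The four requirements hold.
Every transition of the components reaches $\nabla_A$ with label $\bag{\atag}$, which is not in $A$.
So the composition has no transition, although $P$ has one.

Second, let $P(d : D) = \false \rightarrow \tau \then P(d)$, with its summand shared.
Take $c^V_0 = \true$, $c^W_0 = \false$, $\alpha^V_0 = \sync^0_W$, $\alpha^W_0 = \tau$, and empty vectors $h^V_0$ and $h^W_0$.
SYN holds, and the other three requirements hold vacuously.
Yet $P_V$ alone performs $\sync^0_W | \sync^0_V$, which the context turns into the empty multi-set and allows.
So the composition has a transition, although $P$ has none.

\end{document}
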